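\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{^\top}
\newcommand{\laplacedps}{\texttt{LaplaceDPS}}

\title{A Short Proof of Consistency for Posterior Sampling\\ with a Diffusion Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \laplacedps{} algorithm of Kveton et al.\ draws an approximate posterior sample by running a chain of $T$ dependent Gaussian stages. Their consistency theorem says that the sample converges almost surely to the true parameter, and their proof follows the limiting behavior of every stage. We give a shorter proof that takes a limit only in the last stage. One identity shows that the rest of the chain enters the output through a bounded vector multiplied by a vanishing matrix. The original statement leaves open how random numbers are shared across sample sizes. We prove it under the original growth condition when they are reused, and find the exact growth condition when they are redrawn.
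\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{posterior sampler} turns a prior and $N$ noisy observations of a parameter $\theta_*$ into a random guess of $\theta_*$. It is \emph{asymptotically consistent} if the guess converges to $\theta_*$ as evidence accumulates. When the prior is a \emph{diffusion model} \citep{ho20}, practical samplers are approximate, and their consistency needs a proof. \citet{kveton24} introduced one such sampler, \laplacedps, for use in contextual bandits. Their Theorem 3 states that it is almost surely consistent in linear models whenever $\lambda_N$, the smallest eigenvalue of the empirical precision matrix, diverges. They single out this theorem as the hardest part of their analysis, because it concerns a chain of $T$ dependent random vectors.

Our first contribution is a simpler proof. The key idea is that the limit of the chain is never needed. In the last stage, the output is the least squares estimate, plus sampling noise, plus a matrix of norm $O(1 / \lambda_N)$ applied to a vector computed by the earlier stages. It is enough that this vector stays bounded, and it does, since it comes from bounded inputs by finitely many operations. This argument is deterministic (Lemma~\ref{lem:last stage}). Together with one covariance calculation for least squares, it gives the theorem (Theorem~\ref{thm:consistency}).

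Our second contribution is to make the statement precise. Two things are implicit in the original: the learned mean functions must be locally bounded, and an almost sure limit in $N$ requires a joint distribution of the samples at different $N$. We prove the claim under $\lambda_N \to \infty$ alone when the sampler is run with the same random numbers on a growing history. With fresh random numbers at each $N$, the claim holds if and only if $\lambda_N / \log N \to \infty$. We also show that local boundedness cannot be dropped (Proposition~\ref{prop:necessity}).

\section{Setting}
\label{sec:setting}

Our notation follows \citet{kveton24}. We write $[n] = \{1, \dots, n\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. A quantity is \emph{bounded} if it is bounded as a sequence in $N$. The subscript $N$ is often omitted.

\subsection{Linear Model}

The \emph{history} $h_N = \{(\phi_\ell, y_\ell)\}_{\ell \in [N]}$ contains the first $N$ observations of a fixed $\theta_* \in \R^d$. We use the same observation model as the original proof.

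\begin{assumption}
\label{ass:linear}
The features $\phi_\ell \in \R^d$ are non-random and $y_\ell = \phi_\ell\T \theta_* + \varepsilon_\ell$, with independent $\varepsilon_\ell \sim \cN(0, \sigma^2)$.
\end{assumption}

The \emph{empirical precision} and the \emph{least squares estimate} are
\begin{align*}
  \bar{\Sigma}_N^{-1} = \sigma^{-2} \sum_{\ell = 1}^N \phi_\ell \phi_\ell\T\,, \qquad
  \bar{\theta}_N = \sigma^{-2} \bar{\Sigma}_N \sum_{\ell = 1}^N \phi_\ell y_\ell\,.
\end{align*}
Let $\lambda_N$ be the smallest eigenvalue of the empirical precision. It is non-decreasing in $N$. We only consider $N \geq N_0$, where $N_0$ is the first index with $\lambda_N > 0$.

\subsection{Diffusion Model Prior}

The prior has $T$ stages. Stage $t \in [T]$ has a mean function $\mu_t: \R^d \to \R^d$, a covariance $\Sigma_t$, and a scale $\bar{\alpha}_t \in (0, 1)$. We let $\bar{\alpha}_0 = 1$. None of these depend on $N$.

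\begin{assumption}
\label{ass:prior}
Each $\Sigma_t$ is positive definite. Each $\mu_t$ is measurable and maps bounded sets to bounded sets.
\end{assumption}

Both conditions are used in \citep{kveton24} without being listed. The first is needed to define the algorithm, which inverts $\Sigma_t$. (The default variance schedule there gives $\Sigma_1 = 0$, which has to be replaced by a positive definite matrix.) The second is what lets the original proof discard the term $\Sigma_t^{-1} \mu_t(S_t)$ for an arbitrary $\theta_*$. It holds for all continuous $\mu_t$, including ReLU networks.

\section{Posterior Sampling}
\label{sec:posterior sampling}

We define the sampler in Section~\ref{sec:sampler} and reduce it to its last stage in Section~\ref{sec:identity}. Section~\ref{sec:consistency} states the consistency theorem and Section~\ref{sec:necessity} examines its conditions.

\subsection{Linear Model Sampler}
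\label{sec:sampler}

To treat the initial draw like any other stage, set $\mu_{T + 1} \equiv 0$, $\Sigma_{T + 1} = I_d$, and $S_{T + 1} = 0$. For $t = T + 1, \dots, 1$, \laplacedps{} draws $S_{t - 1}$ from the density in $s$ proportional to $\cN(s; \mu_t(S_t), \Sigma_t)$ times the likelihood of $h_N$ at $s / \sqrt{\bar{\alpha}_{t - 1}}$. The logarithm of this product is quadratic in $s$, and reading off its coefficients gives
\begin{align}
  S_{t - 1}
  = \hat{\Sigma}_t \left(\Sigma_t^{-1} \mu_t(S_t) +
  \bar{\Sigma}^{-1} \bar{\theta} / \sqrt{\bar{\alpha}_{t - 1}}\right) +
  \hat{\Sigma}_t^{1 / 2} Z_t\,, \qquad
  \hat{\Sigma}_t
  = \left(\Sigma_t^{-1} + \bar{\Sigma}^{-1} / \bar{\alpha}_{t - 1}\right)^{-1}.
  \label{eq:sampler}
\end{align}
The output is $\tilde{\theta}_N = S_0$. This is Algorithm 2 of \citet{kveton24} with its random numbers written out. We call $Z = (Z_1, \dots, Z_{T + 1}) \sim \cN(0, I_{d (T + 1)})$ the \emph{seed}.

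Let $Z^{(N)}$ be the seed used on $h_N$. The sequence of seeds is independent of the observation noise. The seeds are \emph{shared} if they are all equal and \emph{fresh} if they are independent. This choice does not affect the distribution of any single $\tilde{\theta}_N$.

\subsection{Key Identity}
\label{sec:identity}

Substituting $\bar{\Sigma}^{-1} / \bar{\alpha}_{t - 1} = \hat{\Sigma}_t^{-1} - \Sigma_t^{-1}$ in \eqref{eq:sampler} removes the diverging matrix $\bar{\Sigma}^{-1}$:
\begin{align}
  S_{t - 1}
  = \sqrt{\bar{\alpha}_{t - 1}} \, \bar{\theta} +
  \hat{\Sigma}_t \Sigma_t^{-1}
  \left(\mu_t(S_t) - \sqrt{\bar{\alpha}_{t - 1}} \, \bar{\theta}\right) +
  \hat{\Sigma}_t^{1 / 2} Z_t\,.
  \label{eq:identity}
\end{align}
All that we need to know about the chain is the following deterministic consequence.

\begin{lemma}
\label{lem:last stage}
Let Assumption~\ref{ass:prior} hold. On any outcome where $\bar{\theta}_N$ and $Z^{(N)} / \sqrt{\lambda_N}$ are bounded,
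\begin{align*}
  \|\tilde{\theta}_N - \bar{\theta}_N\|
  \leq O(1 / \lambda_N) + \|Z^{(N)}\| / \sqrt{\lambda_N}\,,
\end{align*}
where the implied constant may depend on the outcome.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:last stage proof}. The bound is \eqref{eq:identity} at $t = 1$, where $\mu_1(S_1)$ is bounded.
\end{proof}

\subsection{Asymptotic Consistency}
\label{sec:consistency}

\begin{theorem}
\label{thm:consistency}
Let Assumptions~\ref{ass:linear} and \ref{ass:prior} hold, and let $\lambda_N \to \infty$.
\begin{enumerate}
  \item[(a)] With shared seeds, $\prob\big(\lim_{N \to \infty} \|\tilde{\theta}_N - \theta_*\| = 0\big) = 1$.
  \item[(b)] With any seeds, $\prob\big(\|\tilde{\theta}_N - \theta_*\| > \delta \mid h_N\big) \to 0$ almost surely, for every $\delta > 0$.
  \item[(c)] With any seeds, the conclusion of (a) holds if $\lambda_N / \log N \to \infty$.
\end{enumerate}
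\end{theorem}
\begin{proof}
See Appendix~\ref{sec:consistency proof}. There are two steps. First, $\bar{\theta}_N$ has independent increments with summable variances, and so it converges almost surely. Second, Lemma~\ref{lem:last stage} passes the limit on to $\tilde{\theta}_N$.
\end{proof}

Part (a) is Theorem 3 of \citet{kveton24}, with the same growth condition and the same conclusion. The other parts cover the other ways of reading that theorem. Part (b) says that the approximate posterior concentrates at $\theta_*$ along almost every sequence of observations. Part (c) allows fresh seeds, and includes the regime $\lambda_N = \Omega(N)$ that \citet{kveton24} discuss after their theorem.

\subsection{Necessity of the Conditions}
\label{sec:necessity}

The next claim is not used in the proof of Theorem~\ref{thm:consistency}. It shows that the conditions we made explicit come from the problem and not from our method.

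\begin{proposition}
\label{prop:necessity}
Let Assumption~\ref{ass:linear} hold.
\begin{enumerate}
  \item[(a)] If Assumption~\ref{ass:prior} holds, the seeds are fresh, and $\lambda_N / \log N \not\to \infty$, then $\prob(\tilde{\theta}_N \to \theta_*) = 0$.
  \item[(b)] There is an instance with $T = 1$, $\Sigma_1 = 1$, $\lambda_N = N$, and a measurable $\mu_1$ in which $\|\tilde{\theta}_N\| \to \infty$ in probability, with any seeds.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:necessity proof}. In (a), the noise of the last stage is large infinitely often. In (b), the mean function has a pole.
\end{proof}

For example, $d = \sigma = 1$ and $\phi_\ell = \ell^{-1 / 2}$ give $\lambda_N \sim \log N$. So the original statement is false if it is read with fresh seeds, and Theorem~\ref{thm:consistency}(c) is its exact correction in that case.

\section{Related Work}
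\label{sec:related work}

The closest work is Appendix A.3 of \citet{kveton24}, which is the only earlier proof of the theorem that we know. The comparison of $\tilde{\theta}$ with $\bar{\theta}$ is theirs, and so is the insight that the evidence eventually outweighs the prior of a stage. Our proof differs in three ways. First, they find the asymptotic covariance, mean, and value of each of the $T + 1$ draws by induction. We carry only boundedness along the chain and take one limit at its end. Second, they reason about a conditional distribution at each stage, with a mean that multiplies a vanishing matrix by a diverging one. Identity \eqref{eq:identity} cancels this product exactly, and our treatment of the chain involves no probability. Finally, they pass from vanishing covariances to almost sure limits. That step by itself yields only convergence in probability, and Proposition~\ref{prop:necessity}(a) shows that the difference matters. For least squares, we close the gap by doing their covariance calculation at two sample sizes instead of one.

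The almost sure convergence of least squares under Assumption~\ref{ass:linear} is due to \citet{anderson76}. The argument by independent increments is classical, and we include it to keep the proof self-contained. \citet{lai79} showed that $\lambda_N \to \infty$ still implies $\bar{\theta}_N \to \theta_*$ almost surely for non-random features and independent zero-mean noise with uniformly bounded variances. Using their result in place of our first step extends Theorem~\ref{thm:consistency} to such noise, and in particular to $\sigma^2$-sub-Gaussian noise.

Identity \eqref{eq:identity} is the standard way of writing a Gaussian posterior mean as an estimate shrunk towards the prior mean. \citet{aouali25} proposed a different approximate posterior for diffusion priors, and remarked that its last conditional collapses to the maximum likelihood estimate with infinite data. Lemma~\ref{lem:last stage} is a pathwise form of this effect for \laplacedps.

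\section{Conclusions}
\label{sec:conclusions}

The consistency of \laplacedps{} follows from one identity and the consistency of least squares. The learned mean functions matter only through their local boundedness. Our result shares two limitations with the original.

\textbf{Non-adaptive features.} In a bandit, the features depend on past observations. Lemma~\ref{lem:last stage} still applies because it is deterministic. However, least squares can then be inconsistent even though $\lambda_N \to \infty$ \citep{lai82}, so its convergence needs further conditions.

\textbf{Linear models.} Identity \eqref{eq:identity} relies on a quadratic log-likelihood. We make no claim about the variant of \laplacedps{} for generalized linear models.

\appendix

\section{Proofs}

We use Kolmogorov's convergence criterion: a series of independent zero-mean random variables with summable variances converges almost surely \citep[Section 2.5]{durrett19}. No result of \citep{kveton24} is used.

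\subsection{Proof of Lemma~\ref{lem:last stage}}
\label{sec:last stage proof}

Since $\hat{\Sigma}_t^{-1} \succeq \bar{\Sigma}^{-1}$, we have $\|\hat{\Sigma}_t\| \leq 1 / \lambda_N$. Hence $\bar{\theta}$, $\hat{\Sigma}_t \Sigma_t^{-1}$, and $\hat{\Sigma}_t^{1 / 2} Z_t$ are bounded. By \eqref{eq:identity}, $\mu_1(S_1)$ is computed from these and constants by a fixed number of sums, products, and applications of the functions $\mu_t$. So it is bounded too. At $t = 1$, identity \eqref{eq:identity} reads
\begin{align*}
  \tilde{\theta} - \bar{\theta}
  = \hat{\Sigma}_1
  \underbrace{\Sigma_1^{-1} (\mu_1(S_1) - \bar{\theta})}_{\text{Bounded}} +
  \hat{\Sigma}_1^{1 / 2} Z_1\,,
\end{align*}
and $\|\hat{\Sigma}_1\| \leq 1 / \lambda_N$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{sec:consistency proof}

\textbf{Least squares.} The errors $\bar{\theta}_N - \theta_* = \sigma^{-2} \bar{\Sigma}_N \sum_{\ell \leq N} \phi_\ell \varepsilon_\ell$ are jointly Gaussian with mean zero, and
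\begin{align*}
  \mathrm{cov}[\bar{\theta}_M, \bar{\theta}_N]
  = \bar{\Sigma}_M \bar{\Sigma}_M^{-1} \bar{\Sigma}_N
  = \bar{\Sigma}_N \qquad \text{for } M \leq N\,.
\end{align*}
The right-hand side does not depend on $M$. So the increment $\bar{\theta}_{M + 1} - \bar{\theta}_M$ is uncorrelated with every $\bar{\theta}_N$ for $N > M$, and hence with all later increments. Being jointly Gaussian, the increments are independent. Their covariances $\bar{\Sigma}_M - \bar{\Sigma}_{M + 1}$ telescope to a finite sum, so each coordinate of $\bar{\theta}_N$ converges almost surely by Kolmogorov's criterion. The limit is $\theta_*$, because $\E \|\bar{\theta}_N - \theta_*\|^2 \leq d / \lambda_N \to 0$.

\textbf{Part (a).} A shared seed satisfies $Z / \sqrt{\lambda_N} \to 0$. By Lemma~\ref{lem:last stage}, $\tilde{\theta}_N - \bar{\theta}_N \to 0$, and thus $\tilde{\theta}_N \to \theta_*$, almost surely.

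\textbf{Part (b).} The distribution of $\tilde{\theta}_N$ given $h_N$ is the same for any seeds, so we may take them shared. By (a) and Fubini's theorem, for almost every sequence of observations, $\tilde{\theta}_N \to \theta_*$ for almost every $Z$, and therefore in probability over $Z$.

\textbf{Part (c).} Markov's inequality for $\exp[\|Z^{(N)}\|^2 / 4]$ gives $\prob(\|Z^{(N)}\|^2 > 8 \log N) \leq 2^{d (T + 1) / 2} N^{-2}$. By the Borel--Cantelli lemma, $\|Z^{(N)}\|^2 = O(\log N) = o(\lambda_N)$ almost surely. Now Lemma~\ref{lem:last stage} applies as in (a). \qed

\subsection{Proof of Proposition~\ref{prop:necessity}}
\label{sec:necessity proof}

\textbf{Part (a).} Let $c = \|\Sigma_1^{-1}\|$. Since $\lambda_N / \log N \not\to \infty$, there is $\delta > 0$ such that $\delta^2 (c + \lambda_K) \leq \log K$ for infinitely many $K$.

Condition on the observations and on $Z_t^{(N)}$ for all $N$ and all $t \geq 2$. The outputs $\tilde{\theta}_N$ are then independent Gaussian vectors with covariances $(\Sigma_1^{-1} + \bar{\Sigma}_N^{-1})^{-1}$. The $N$-th one has variance at least $1 / (c + \lambda_N)$ along some unit vector. Among intervals of length $2 \delta$, a Gaussian puts the most mass on the one centered at its mean. So the conditional probability that $\|\tilde{\theta}_N - \theta_*\| > \delta$ is at least
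\begin{align*}
  p_N = \prob\big(|G| > \delta \sqrt{c + \lambda_N}\big)\,, \qquad G \sim \cN(0, 1)\,.
\end{align*}
The sequence $p_N$ is non-increasing. Therefore, for each $K$ as above,
\begin{align*}
  \sum_{N = N_0}^K p_N
  \geq (K - N_0) \, \prob\big(|G| > \sqrt{\log K}\big)
  \geq \frac{K - N_0}{\sqrt{2 \pi}} \, e^{- (\sqrt{\log K} + 1)^2 / 2}
  = K^{1 / 2 - o(1)}\,.
\end{align*}
Thus $\sum_N p_N = \infty$. By the second Borel--Cantelli lemma, $\|\tilde{\theta}_N - \theta_*\| > \delta$ infinitely often with conditional probability one, and hence with probability one.

\textbf{Part (b).} Take $d = T = 1$, $\sigma = \Sigma_1 = 1$, $\phi_\ell = 1$, and $\theta_* = 0$. Let $\mu_1(s) = s^{-4}$ for $s \neq 0$, and $\mu_1(0) = 0$. Then $\bar{\theta} \sim \cN(0, 1 / N)$. By \eqref{eq:identity} at $t = 2$ and \eqref{eq:sampler} at $t = 1$,
\begin{align*}
  S_1 = \sqrt{\bar{\alpha}_1} (1 - \hat{\Sigma}_2) \bar{\theta} + \hat{\Sigma}_2^{1 / 2} Z_2\,, \qquad
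  \tilde{\theta} = \frac{\mu_1(S_1)}{N + 1} + \frac{N \bar{\theta}}{N + 1} + \frac{Z_1}{\sqrt{N + 1}}\,.
\end{align*}
Here $S_1$ is a zero-mean Gaussian with variance in $(0, 2 / N]$. So $S_1 \neq 0$ almost surely and $(N + 1) S_1^4 \to 0$ in probability. It follows that, in probability, the first term of $\tilde{\theta}$ tends to infinity and the other two tend to zero. \qed

\end{document}
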